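# Worst-Case Error of the High-Resolution Formula for Generalized Gaussian Multiterminal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Tu, Zhou, and Chen proposed a quadratic formula for the high-resolution gap between the sum rate of a generalized Gaussian multiterminal system and that of centralized coding. We study the ratio of the true gap to this formula over all systems in which each source is observed by at most $\nu$ encoders and the source covariance has eigenvalues at least 1. At every distortion $d<1$, the supremum of the ratio is an explicit function of $2^{\nu-1}d$, and it is finite if and only if $d<2^{1-\nu}$. The extremal systems come from high-dimensional expanders, and the converse applies to arbitrary codes. We also determine the infimum for $d\le 4^{-\nu}/8$. When $\nu$ is unrestricted, the ratio for $L$ sources can be $O((\log L)/L)$ at any fixed distortion.

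## I. Introduction

In generalized multiterminal source coding, several encoders observe possibly overlapping subsets of $L$ correlated sources. They compress their observations separately, and one decoder estimates all the sources. The cost of this separation is the gap between the minimum sum rate and the rate of a single encoder that sees everything.

For Gaussian sources and squared error, the gap vanishes as the distortion $d$ tends to zero [2]. When the observations do not overlap, the sum rate is known for two scalar sources [3] and, at sufficiently high resolution, for any number of sources [4], [5]. For overlapping observations, Chen, Etezadi, and Khisti [6] characterized when the gap is zero at small $d$, and Chen et al. [7] treated symmetric systems. Xie, Tu, Zhou, and Chen [1] conjectured that the gap is always $\frac12\sum\theta_{i,j}^2d^2+o(d^2)$. Here $\theta_{i,j}$ are the entries of the precision matrix, and the sum runs over pairs that no encoder observes together. They proved this for $L\le3$.

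The formula depends on the topology only through these pairs, and it says nothing about how small $d$ must be. One might hope that it is accurate once $d$ is small compared with the eigenvalues of the covariance matrix. We show that this is false, and that its accuracy is governed by the number $\nu$ of encoders that may share a source.

Normalize the eigenvalues to be at least 1. We find the largest factor by which the formula can underestimate the gap at each $d<1$. We find the largest factor by which it can overestimate the gap at each $d\le4^{-\nu}/8$. In these ranges, the worst case with overlap $\nu$ at distortion $d$ has the same expression as the worst case without overlap, with $d$ replaced by $2^{\nu-1}d$.

Two ingredients come from earlier work. Our converse introduces an auxiliary Gaussian variable to create conditional independence, an idea central to [3], [4]. We apply it to the estimation error and average over random choices of the sources to be decoupled. The extremal systems use the complexes of Kaufman and Oppenheim [8], viewed as approximate product spaces as in Gur, Lifshitz, and Liu [9].

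Section II contains the definitions and the three theorems, which are proved in Sections III–V. Section VI describes what remains open. The lemmas are proved in the appendices.

*Notation:* $J$ is the all-ones matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For symmetric $A$, $\operatorname{tr}f(A)$ is the sum of $f$ over the eigenvalues of $A$. We write $[k]=\{1,\dots,k\}$. Logarithms are natural.

## II. Problem Definition and Main Results

Let $X\in\mathbb R^L$ be zero-mean Gaussian with covariance $\Gamma\succ0$ and precision matrix $\Theta=\Gamma^{-1}=(\theta_{i,j})$. Let $X^n$ be an $L\times n$ matrix whose columns are independent copies of $X$. A *system* is a pair $(\Gamma,\mathbb S)$, where $\mathbb S=\{\mathcal S_1,\dots,\mathcal S_M\}$ is a cover of $[L]$. We call $\mathcal S_m$ the *view* of encoder $m$.

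**Definition 1.** A code of blocklength $n$ consists of messages $W=(W_1,\dots,W_M)$, where $W_m$ takes values in a finite set $\mathcal C_m$ and is a function of the rows of $X^n$ indexed by $\mathcal S_m$. Put $\hat X^n=\mathbb E[X^n|W]$. The sum rate $r_{\mathbb S}(d)$ is the least $r$ such that, for every $\epsilon>0$, some code satisfies
$$\frac1n\sum_m\log|\mathcal C_m|\le r+\epsilon,\qquad \frac1{Ln}\mathbb E\|X^n-\hat X^n\|_F^2\le d+\epsilon .$$

Throughout, we assume
$$\Gamma\succeq I,\qquad 0<d<1 .$$
The first condition is a normalization, since $\Gamma$ and $d$ can be scaled together. The centralized rate is then $r_C(d)=\frac12\log(\det\Gamma/d^L)$.

Call a pair $i\ne j$ *hidden* if no view contains both. Let $H$ agree with $\Theta$ on hidden pairs and be zero elsewhere. The true gap and the formula of [1] are
$$g(d)=r_{\mathbb S}(d)-r_C(d),\qquad \Delta(d)=\frac12\sum_{i<j\text{ hidden}}\theta_{i,j}^2d^2=\frac{d^2}4\operatorname{tr}H^2 .$$

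**Definition 2.** The *overlap* of a system is the largest number of views containing one source. Let $\overline\alpha_\nu(d)$ and $\underline\alpha_\nu(d)$ be the supremum and infimum of $g(d)/\Delta(d)$ over all systems with $\Gamma\succeq I$, $H\ne0$, and overlap at most $\nu$. The numbers $L$ and $M$ are unrestricted.

For $t>-1$, define
$$\psi(t)=\frac12\log(1+t)-\frac{t}{2(1+t)},\qquad \rho(t)=\frac{4\psi(t)}{t^2}=\int_0^1\frac{2s\,ds}{(1+st)^2}. \tag{1}$$
The function $\rho$ is convex and decreases from $\infty$ to $0$, with $\rho(t)=1-\frac43t+O(t^2)$ near zero. Given $\nu$ and $d$, put
$$\lambda=2^{\nu-1}d .$$

**Theorem 1.** For every $\nu\ge1$ and $d\in(0,1)$,
$$\overline\alpha_\nu(d)=\begin{cases}\rho(-\lambda),&\lambda<1,\\ \infty,&\lambda\ge1.\end{cases}$$
If $\lambda\ge1$, there are systems with $\Gamma\succeq I$ and overlap at most $\nu$ for which $\Delta(d)\le1/4$ and $g(d)$ is arbitrarily large.

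*Proof:* See Section III. ∎

**Remark 1.** Halving $d$ raises $r_C(d)$ by half a bit per source. Thus each unit of overlap postpones a given worst-case upper bound on $g/\Delta$ by exactly half a bit per source. For $\nu=1$, the inequality $\overline\alpha_1(d)\ge\rho(-d)$ also follows from the large-$L$ limit for exchangeable sources in [7, Theorem 3 and Remark 6].

**Theorem 2.** Let $\nu\ge1$ and $d\in(0,1)$.

1. If $d\le4^{-\nu}/8$, then $\underline\alpha_\nu(d)=\rho(\lambda)$.
2. In general, $\underline\alpha_\nu(d)\le\rho(\min\{\lambda,1\})$.
3. If $t\ge1$ and $2te^{-\nu/(2t)}\le d$, then $\underline\alpha_\nu(d)\le\rho(t)$.

*Proof:* See Section IV. ∎

**Remark 2.** The proofs show that every system with $\Gamma\succeq I$ and overlap at most $\nu$, including those with $H=0$, satisfies
$$\rho(\lambda)\,\Delta(d)\le g(d)\le\rho(-\lambda)\,\Delta(d),\qquad d\le4^{-\nu}/8. \tag{2}$$
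Neither factor can be improved. In this range the worst relative error is $\frac23\,2^\nu d+O(4^\nu d^2)$, with an absolute implied constant. For a fixed system, letting $d\downarrow0$ in (2) gives the expansion conjectured in [1].

**Remark 3.** At $d=2^{1-\nu}$ with $\nu\ge2$, the supremum is infinite and the infimum is at most $2\log2-1<0.39$. By part 3 of Theorem 2, the infimum tends to zero if $\nu\to\infty$ with $\log(1/d)=o(\nu)$.

The last theorem shows that a large overestimate needs only a very simple source, provided the overlap is unrestricted.

**Theorem 3.** For every even $L$ there is a system with $\Gamma\succeq I$ whose sources form $L/2$ independent, identically distributed pairs, in which no encoder observes both members of a pair, and for which
$$\Delta(d)=\frac{Ld^2}{64},\qquad g(d)\le\frac12\log\Big(1+\frac{Ld}4\Big),\qquad 0<d<1 .$$
On the other hand, every system with $L$ sources and $\Gamma\succeq I$ has $g(d)\ge\Delta(d)/L$ for $d\le1/128$.

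*Proof:* See Section V. ∎

## III. Proof of Theorem 1

### A. The upper bound

Let $\mathcal K$ be the cone of sums of positive semidefinite matrices, each supported on $\mathcal S_m\times\mathcal S_m$ for some $m$. It contains all nonnegative diagonal matrices. We use the Berger–Tung bound [10], [11] in the following form (see [1, Proposition 1]).

**Proposition 1.** For each $m$, let $U_m$ be a linear function of $(X_i)_{i\in\mathcal S_m}$ plus a standard Gaussian noise vector, with the noises independent of each other and of $X$. If $D=\operatorname{cov}(X|U_1,\dots,U_M)$, then $r_{\mathbb S}(\operatorname{tr}D/L)\le\frac12\log(\det\Gamma/\det D)$.

Such observations realize every $D$ with $D^{-1}-\Theta\in\mathcal K$. Taking $D=dK^{-1}$ gives
$$K-d\Theta\in\mathcal K,\quad\operatorname{tr}K^{-1}\le L\quad\Longrightarrow\quad g(d)\le\tfrac12\log\det K. \tag{3}$$

**Lemma 1.** If the overlap is at most $\nu$, then $\|H\|\le2^{\nu-1}$ and $2^{\nu-1}I+H-\Theta\in\mathcal K$.

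**Lemma 2.** If $A$ is symmetric, $\operatorname{tr}A=0$, and $I+A-d\Theta\in\mathcal K$, then $g(d)\le\operatorname{tr}\psi(A)$.

*Proof:* See Appendix A for both lemmas. ∎

Suppose $\lambda<1$ and take $A=dH$. By Lemma 1,
$$I+A-d\Theta=(1-\lambda)I+d(2^{\nu-1}I+H-\Theta)\in\mathcal K,$$
and the eigenvalues $a_i$ of $A$ lie in $[-\lambda,\lambda]$. Lemma 2 yields
$$g(d)\le\sum_i\frac{a_i^2}4\rho(a_i)\le\rho(-\lambda)\Delta(d).$$

### B. A converse for arbitrary codes

Fix a symmetric matrix $A$ that agrees with $d\Theta$ on hidden pairs and has $K=I+A\succ0$. Let $Q$ be the law of an $L\times n$ matrix with independent $\mathcal N(0,K^{-1})$ columns. For any code, define
$$Y=\frac{X^n-\hat X^n}{\sqrt d},\qquad\Sigma=\frac1n\mathbb E[YY^T],\qquad R=K\Sigma K-K,$$
$$\kappa=\frac1n\sum_w\Pr(W=w)\,D_{\rm KL}(P_{Y|W=w}\,\|\,Q).$$
These quantities are finite because $W$ takes finitely many values.

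The key fact is that the hidden entries of $R$ are controlled linearly by $\kappa$, uniformly in the blocklength.

**Lemma 3.** Let $\mathcal B_1,\dots,\mathcal B_s\subseteq[L]$ be disjoint sets such that no view meets two of them. There is a matrix $G\succeq0$ with $\operatorname{tr}G\le2\|K\|\kappa$ such that $G_{i,j}=R_{i,j}$ whenever $i$ and $j$ lie in different sets $\mathcal B_a$.

*Proof:* See Appendix B. ∎

**Lemma 4.** Suppose a symmetric matrix $B$ satisfies $\langle B,R\rangle\le\kappa$ for every code. Put $C=K^{1/2}BK^{1/2}-K^{-1}A$. If $\|C\|\le1/4$, then
$$g(d)\ge\operatorname{tr}\psi(A)-\operatorname{tr}C^2 .$$

*Proof:* See Appendix C. ∎

### C. The extremal systems

Let $\mathcal N_i$ be the union of the views containing $i$. We need systems that nearly attain the norm bound of Lemma 1 while the sets $\mathcal N_i$ stay bounded.

**Lemma 5.** For every $\nu\ge1$ and $\beta\in(0,1/2)$ there are an integer $N$ and systems with arbitrarily large $L$ such that $\Gamma\succeq I$, the overlap is at most $\nu$, $|\mathcal N_i|\le N$ for all $i$, and $\theta_{i,j}=-\beta2^\nu/L$ on every hidden pair.

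*Proof:* See Appendix D. ∎

Fix $0<\mu<\min\{\lambda,1\}$ and apply Lemma 5 with $\beta=\mu/(2\lambda)$. Then $d\theta_{i,j}=-\mu/L$ on hidden pairs, so $0<\Delta(d)\le\mu^2/4$ when $L>N$. In Section III-B we may take $A=-\mu J/L$, for which $\|K\|\le1$ and $\operatorname{tr}\psi(A)=\psi(-\mu)$. Put
$$\eta=\frac{\mu N^2}{(1-\mu)^2\sqrt L},$$
and assume $L$ is so large that $\eta\le1/4$.

Choose a random set $\mathcal I$ by the usual local-minimum rule. Give the sources independent uniform labels in $[0,1]$. If $i$ has the smallest label in $\mathcal N_i$, put it in $\mathcal I$ with probability $|\mathcal N_i|/N$, using an independent coin. Then:

- no view contains two members of $\mathcal I$;
- $\Pr(i\in\mathcal I)=1/N$;
- the events $i\in\mathcal I$ and $j\in\mathcal I$ are independent if $\mathcal N_i\cap\mathcal N_j=\emptyset$.

Define $V_{i,j}=N^2\Pr(i,j\in\mathcal I)$ for $i\ne j$, and $V_{i,i}=0$. Each row of $J-V$ has at most $N^2$ nonzero entries, each of modulus at most $N$. Hence
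$$\|J-V\|_F\le N^2\sqrt L. \tag{4}$$

Apply Lemma 3 to the singletons in $\mathcal I$. Since $G\succeq0$,
$$\sum_{i,j\in\mathcal I,\ i\ne j}R_{i,j}\ge-\operatorname{tr}G\ge-2\kappa .$$
Averaging over $\mathcal I$ gives $\langle V,R\rangle\ge-2N^2\kappa$. Therefore
$$B=-\frac{\mu}{(1-\mu)^2L}V$$
satisfies $\langle B,R\rangle\le2\eta\kappa/\sqrt L\le\kappa$ for every code.

Since $K^{1/2}JK^{1/2}=(1-\mu)J$ and $K^{-1}A=-\frac{\mu}{(1-\mu)L}J$, the matrix in Lemma 4 is
$$C=\frac{\mu}{(1-\mu)^2L}K^{1/2}(J-V)K^{1/2}.$$
By (4), $\|C\|_F\le\eta$. Lemma 4 now gives
$$g(d)\ge\psi(-\mu)-\eta^2 .$$
Letting $L\to\infty$ shows that $\overline\alpha_\nu(d)\ge\rho(-\mu)$. Finally, let $\mu\uparrow\min\{\lambda,1\}$. If $\lambda<1$, this matches the upper bound. If $\lambda\ge1$, then $\psi(-\mu)\to\infty$ while $\Delta(d)\le1/4$. Theorem 1 follows.

## IV. Proof of Theorem 2

### A. The lower bound in part 1

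Let $d\le4^{-\nu}/8$, so that $\lambda\le1/32$. Take $A=dH$ in Section III-B. By Lemma 1, $\|A\|\le\lambda$.

Color the encoders red or blue by independent fair coins. Suppose source $i$ is observed by $\nu_i$ encoders. If they all have the same color, keep $i$ with probability $2^{\nu_i-\nu}$, independently of everything else. Let $\mathcal B_1$ and $\mathcal B_2$ be the kept red and blue sources. No view meets both sets, and
$$\Pr(i\in\mathcal B_1,\ j\in\mathcal B_2)=4^{-\nu}\,\mathbf 1\{i,j\text{ hidden}\}. \tag{5}$$

Let $\tilde\Theta$ agree with $\Theta$ on $\mathcal B_1\times\mathcal B_2$ and $\mathcal B_2\times\mathcal B_1$ and be zero elsewhere. Its norm is that of an off-diagonal block of $\Theta-I/2$, hence at most $1/2$. By Lemma 3,
$$\sum_{i\in\mathcal B_1,\,j\in\mathcal B_2}\theta_{i,j}R_{i,j}=\tfrac12\langle\tilde\Theta,G\rangle\le\tfrac14\operatorname{tr}G\le\tfrac12(1+\lambda)\kappa .$$
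Averaging and using (5), we get $\langle A,R\rangle\le\frac12\,4^\nu d(1+\lambda)\kappa\le\kappa$.

Thus $B=A/(1+\lambda)^2$ satisfies $\langle B,R\rangle\le\kappa$. To each eigenvalue $a$ of $A$ corresponds the eigenvalue
$$c(a)=\frac{a(1+a)}{(1+\lambda)^2}-\frac a{1+a}=-\frac{a(\lambda-a)(2+a+\lambda)}{(1+a)(1+\lambda)^2}$$
of $C$. We have $|c(a)|\le2|a|(\lambda-a)/(1-\lambda^2)<1/4$, and
$$c(a)^2\le\frac{8\lambda}{(1-\lambda^2)^2}\,a^2(\lambda-a)\le0.3\,a^2(\lambda-a).$$
Differentiating (1) gives $-\rho'(t)\ge\frac4{3(1+\lambda)^3}\ge1.2$ for $-1<t\le\lambda$. Consequently,
$$\psi(a)-\frac{a^2}4\rho(\lambda)=\frac{a^2}4\big(\rho(a)-\rho(\lambda)\big)\ge0.3\,a^2(\lambda-a)\ge c(a)^2 .$$
Summing over the eigenvalues and applying Lemma 4 yields $g(d)\ge\rho(\lambda)\Delta(d)$.

### B. The examples

We show that $\underline\alpha_\nu(d)\le\rho(t)$ whenever $t>0$ and $w\in(0,1/2]$ satisfy
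$$tw\le\tfrac12,\qquad t(1-w)^\nu<\tfrac d2. \tag{6}$$

Index the sources by $[q]^\nu$ with $q\ge2$, so $L=q^\nu$. For each $a\in[\nu]$ and $b\in[q]$, one encoder observes the tuples whose $a$th coordinate is $b$. The overlap is $\nu$, and a pair is hidden exactly when its tuples differ in every coordinate.

Let $\Pi$ be the $q\times q$ matrix with all entries $1/q$. The matrix $\Phi=\Pi-wI$ has eigenvalues $1-w$ and $-w$. Define
$$\Theta=\frac12I+\frac td\,\Phi^{\otimes\nu}.$$
By (6), $0\prec\Theta\prec I$. On hidden pairs $d\theta_{i,j}=t/L$, so $\Delta(d)=\frac{t^2}4(1-1/q)^\nu$.

Consider the telescoping identity
$$\frac JL-\Phi^{\otimes\nu}=\sum_{a=1}^\nu\Pi^{\otimes(a-1)}\otimes(wI)\otimes\Phi^{\otimes(\nu-a)} .$$
The $a$th term is block diagonal, and its blocks are the views associated with coordinate $a$. It is positive semidefinite for $a=\nu$. For $a<\nu$, its eigenvalues are at least $-w^2(1-w)^{\nu-a-1}$. The absolute values of these bounds sum to at most $w$. Hence $J/L-\Phi^{\otimes\nu}+wI\in\mathcal K$.

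The matrix $A=t(J-I)/L$ has trace zero, and
$$I+A-d\Theta=\Big(1-\frac tL-\frac d2-tw\Big)I+t\Big(\frac JL-\Phi^{\otimes\nu}+wI\Big).$$
This belongs to $\mathcal K$ for large $q$, because $d<1$ and $tw\le1/2$. By Lemma 2,
$$g(d)\le\psi(t-t/L)+(L-1)\psi(-t/L)\longrightarrow\psi(t)\qquad(q\to\infty).$$
Therefore $\underline\alpha_\nu(d)\le\rho(t)$.

With $w=1/2$, condition (6) holds for all $0<t<\min\{\lambda,1\}$. This proves part 2 and completes part 1. With $t\ge1$ and $w=1/(2t)$, we have $(1-w)^\nu<e^{-\nu/(2t)}$, which proves part 3.

## V. Proof of Theorem 3

Let $\Theta$ be block diagonal with $L/2$ blocks $\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}$. Take as views all sets containing exactly one source from each block. Then $\Theta=I/2+H$ and $\Delta(d)=Ld^2/64$.

If $\mathbf 1_{\mathcal S}$ is the indicator vector of a uniformly random view, then $\mathbb E[\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T]=\frac14(J+I)-H$. For $K=I+\frac d4J$ we obtain
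$$K-d\Theta=\Big(1-\frac{3d}4\Big)I+d\,\mathbb E[\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T]\in\mathcal K .$$
Since $\operatorname{tr}K^{-1}\le L$ and $\det K=1+Ld/4$, the upper bound follows from (3).

For the lower bound, take any system with $H\ne0$ and choose $i$ with $\sum_jH_{i,j}^2\ge\operatorname{tr}H^2/L$. Every view is contained in $\mathcal N_i$ or in $[L]\setminus\{i\}$. Replacing $\mathbb S$ by these two sets therefore cannot increase the sum rate. The new system has overlap at most 2, and its quadratic formula equals
$$\frac{d^2}2\sum_jH_{i,j}^2\ge\frac{2\Delta(d)}L .$$
For $d\le1/128$, Theorem 2 gives $g(d)\ge2\rho(2d)\Delta(d)/L\ge\Delta(d)/L$.

## VI. Conclusion

For systems with $\Gamma\succeq I$ and overlap at most $\nu$, we have determined the supremum of $g(d)/\Delta(d)$ for all $d<1$ and its infimum for $d\le4^{-\nu}/8$. The pairs that no encoder observes determine the leading term of the gap, but its worst-case accuracy deteriorates exponentially with the overlap.

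We have not determined the infimum for $d>4^{-\nu}/8$. In particular, we do not know whether $2^\nu d\to0$ forces $\underline\alpha_\nu(d)\to1$. The factor $4^\nu$ in our argument comes from the separation probability (5). At fixed small distortion, the two bounds in Theorem 3 also differ by a factor of order $\log L$.

## Appendix A: Proofs of Lemmas 1 and 2

For a set $\mathcal U$ of encoders, let $D_{\mathcal U}$ be the diagonal projector onto the sources observed by every encoder in $\mathcal U$, with $D_\emptyset=I$. Each source is counted by at most $2^\nu$ sets $\mathcal U$, so $\sum_{\mathcal U}D_{\mathcal U}\preceq2^\nu I$.

Put $\Theta_0=\Theta-I/2$, which has norm at most $1/2$. Inclusion–exclusion over the encoders common to two sources gives
$$H=\sum_{\mathcal U}(-1)^{|\mathcal U|}D_{\mathcal U}\Theta_0D_{\mathcal U}.$$
Each term lies between $-\frac12D_{\mathcal U}$ and $\frac12D_{\mathcal U}$, so $\|H\|\le2^{\nu-1}$. Moreover,
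$$2^{\nu-1}I+H-\Theta=\sum_{\mathcal U\ne\emptyset}D_{\mathcal U}\Big(\frac I2+(-1)^{|\mathcal U|}\Theta_0\Big)D_{\mathcal U}+\frac12\Big(2^\nu I-\sum_{\mathcal U}D_{\mathcal U}\Big).$$
Each term of the first sum is positive semidefinite and supported on a view. The last term is nonnegative and diagonal. This proves Lemma 1.

For Lemma 2, put $K_s=(1+s)I+A$ for $s\ge0$. Then $K_s-d\Theta\in\mathcal K$, and in particular $K_s\succ0$. Since $\operatorname{tr}K_0=L$, we have $\operatorname{tr}K_0^{-1}\ge L$. Choose $s^*\ge0$ with $\operatorname{tr}K_{s^*}^{-1}=L$, and let
$$F(s)=\tfrac12\big(\log\det K_s+\operatorname{tr}K_s^{-1}-L\big).$$
By (3), $g(d)\le F(s^*)$. On $[0,s^*]$,
$$\operatorname{tr}K_s^{-2}\ge\frac{(\operatorname{tr}K_s^{-1})^2}L\ge\operatorname{tr}K_s^{-1},$$
so $F'(s)\le0$. Hence $g(d)\le F(0)=\operatorname{tr}\psi(A)$. ∎

## Appendix B: Proof of Lemma 3

Fix $w$ with $\Pr(W=w)>0$, and let $f_w$ be the density of $P_{Y|W=w}$ with respect to $Q$. The event $W=w$ is an intersection of events each determined by one view. Thus $f_w(y)$ is proportional to the product of their indicators, the exponential of a linear function of $y$, and
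$$\exp\big(\tfrac12\operatorname{tr}(y^T(K-d\Theta)y)\big).$$
Since $K-d\Theta$ vanishes on hidden pairs, $f_w$ is a product of nonnegative factors, each involving only the rows in one view.

Let $k=\|K\|$, and let $D$ be the diagonal projector onto $\bigcup_a\mathcal B_a$. We have $K^{-1}-D/k\succeq0$. So under $Q$ we can write $Y=Z+\Xi$, where $Z$ and $\Xi$ are independent, with independent centered Gaussian columns of covariances $K^{-1}-D/k$ and $D/k$. Reweight the joint law of $(Z,\Xi)$ by $f_w(Z+\Xi)$, and mix over $w$ according to the law of $W$. This defines a law of $(W,Y,Z,\Xi)$ with the original marginal for $(W,Y)$. All expectations below refer to this law.

The weight depends only on $(W,Y)$. Hence, given $(W,Y)$, the matrix $\Xi$ still has mean $DKY/k$ and independent Gaussian columns of covariance $D/k-DKD/k^2$. It follows that
$$\frac1n\mathbb E[\Xi\Xi^T]=\frac Dk+\frac{DRD}{k^2}. \tag{7}$$

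Given $(W,Z)$, each factor of $f_W(Z+\Xi)$ involves the rows of $\Xi$ in at most one set $\mathcal B_a$. These groups of rows are therefore conditionally independent. Put
$$\bar\Xi=\mathbb E[\Xi|W,Z],\qquad G=\frac{k^2}n\mathbb E[\bar\Xi\bar\Xi^T]\succeq0 .$$
Conditional independence and (7) give $G_{i,j}=R_{i,j}$ for $i,j$ in different sets.

Finally, a distribution with mean $m$ has divergence at least $k\|m\|^2/2$ from $\mathcal N(0,I/k)$. Write $Q_\Xi$ for the law of $\Xi$ before reweighting. The chain rule for divergence gives
$$n\kappa=\mathbb E\log f_W(Z+\Xi)\ge\mathbb E\,D_{\rm KL}(P_{\Xi|W,Z}\,\|\,Q_\Xi)\ge\frac k2\,\mathbb E\|\bar\Xi\|_F^2 .$$
Thus $\operatorname{tr}G\le2k\kappa$. ∎

## Appendix C: Proof of Lemma 4

The sum rate of a code is at least $I(X^n;W)/n$. From the definitions,
$$\frac1nI(X^n;W)-r_C(d)=\frac L2\log(2\pi e)-\frac1nh(Y|W),$$
$$\kappa=\frac L2\log(2\pi)-\frac12\log\det K+\frac12\langle K,\Sigma\rangle-\frac1nh(Y|W).$$
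Since $\operatorname{tr}\psi(A)=\frac12\log\det K-\frac12\langle A,K^{-1}\rangle$, subtraction yields
$$\frac1nI(X^n;W)-r_C(d)=\operatorname{tr}\psi(A)+\kappa-\frac12\langle A,\Sigma-K^{-1}\rangle+\frac12(L-\operatorname{tr}\Sigma). \tag{8}$$

Put $\tilde\Sigma=K^{1/2}\Sigma K^{1/2}$. The definition of $C$ gives
$$\langle C,\tilde\Sigma-I\rangle=\langle B,R\rangle-\langle A,\Sigma-K^{-1}\rangle .$$
Using $\langle B,R\rangle\le\kappa$, we obtain
$$\kappa-\tfrac12\langle A,\Sigma-K^{-1}\rangle\ge\tfrac12\big(\kappa+\langle C,\tilde\Sigma-I\rangle\big). \tag{9}$$

Apply the Gibbs inequality $D_{\rm KL}(P\|Q)+\mathbb E_P\varphi\ge-\log\mathbb E_Qe^{-\varphi}$ to $P=P_{Y|W=w}$ and $\varphi(y)=\operatorname{tr}(y^TK^{1/2}CK^{1/2}y)$, and average over $w$. This gives
$$\kappa+\langle C,\tilde\Sigma\rangle\ge\tfrac12\log\det(I+2C)\ge\operatorname{tr}C-2\operatorname{tr}C^2,$$
where we used $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The right side of (9) is therefore at least $-\operatorname{tr}C^2$.

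A code with distortion at most $d+\epsilon$ has $\operatorname{tr}\Sigma\le L(1+\epsilon/d)$. Substitute these bounds into (8) and let $\epsilon\downarrow0$. ∎

## Appendix D: Proof of Lemma 5

We use the following result of Kaufman and Oppenheim [8, Theorem 1.4 of the extended version]. In a pure $p$-partite complex of dimension $p-1$, every top face has one vertex of each of $p$ types.

**Proposition 2.** For every $p\ge3$ and $\gamma>0$ there are an integer $N_0$ and finite pure $p$-partite complexes of dimension $p-1$, with arbitrarily many vertices, having the following properties.

1. Each vertex lies in $N_0$ top faces.
2. For every face $\tau$ with at most $p-2$ vertices, including the empty face, the random walk on the graph of the link of $\tau$ has second largest eigenvalue at most $\gamma$. Here an edge $e$ is weighted by the number of top faces containing $\tau\cup e$.

Take $p=\max\{\nu,3\}$, with $\gamma$ to be chosen. The sources are the top faces. Each vertex whose type is in $[\nu]$ is an encoder, and it observes the top faces containing it. The overlap is at most $\nu$, and $|\mathcal N_i|\le N:=\nu N_0$.

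Let $(v_1,\dots,v_p)$ be a uniformly random top face. For $\mathcal U\subseteq[\nu]$, let $\Pi_{\mathcal U}$ be conditional expectation given $(v_a)_{a\in\mathcal U}$, regarded as an orthogonal projector on $\mathbb R^L$. We need the estimate
$$\|\Pi_{\mathcal U}\Pi_{\mathcal V}-\Pi_{\mathcal U\cap\mathcal V}\|\le|\mathcal U\setminus\mathcal V|\,|\mathcal V\setminus\mathcal U|\,p\gamma. \tag{10}$$
It is a version of [9, Lemma 3.3], and we include a proof.

For nested sets the left side is zero. Next let $\mathcal U=\mathcal T\cup\{a\}$ and $\mathcal V=\mathcal T\cup\{b\}$, with distinct $a,b\notin\mathcal T$. Condition on the vertices with types in $\mathcal T$; their link has $p'=p-|\mathcal T|$ types. Let $f(v_a)$ and $f'(v_b)$ have conditional mean 0 and variance 1. Consider the function on the link that equals $f$ on type $a$, $f'$ on type $b$, and zero elsewhere. It has mean zero and Rayleigh quotient $\mathbb E[ff']/(p'-1)$. Hence $\mathbb E[ff']\le p\gamma$ for all such $f,f'$. This bounds the norm of
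$$(\Pi_{\mathcal U}-\Pi_{\mathcal T})(\Pi_{\mathcal V}-\Pi_{\mathcal T})=\Pi_{\mathcal U}\Pi_{\mathcal V}-\Pi_{\mathcal T}$$
by $p\gamma$.

In the remaining cases we may assume, after transposing, that $|\mathcal U\setminus\mathcal V|\ge2$. Choose $a\in\mathcal U\setminus\mathcal V$, and set $\mathcal V'=\mathcal V\cup\{a\}$ and $\mathcal U'=\mathcal U\cap\mathcal V'$. Then
$$\Pi_{\mathcal U}\Pi_{\mathcal V}-\Pi_{\mathcal U\cap\mathcal V}=(\Pi_{\mathcal U}\Pi_{\mathcal V'}-\Pi_{\mathcal U'})\Pi_{\mathcal V}+(\Pi_{\mathcal U'}\Pi_{\mathcal V}-\Pi_{\mathcal U\cap\mathcal V}).$$
Induction on $|\mathcal U\setminus\mathcal V|\,|\mathcal V\setminus\mathcal U|$ proves (10).

Now define
$$\Omega=\sum_{\mathcal U\subseteq[\nu]}c_{\mathcal U}\Pi_{\mathcal U},\qquad c_{\mathcal U}=(-1)^{|\mathcal U|}2^{\nu-|\mathcal U|}.$$
For $\mathcal T\subseteq[\nu]$, the sum of $c_{\mathcal U}c_{\mathcal V}$ over $\mathcal U\cap\mathcal V=\mathcal T$ factors over the coordinates. A coordinate in $\mathcal T$ contributes 1, and one outside contributes $4-2-2=0$. Thus
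$$\sum_{\mathcal U,\mathcal V}c_{\mathcal U}c_{\mathcal V}\Pi_{\mathcal U\cap\mathcal V}=\Pi_{[\nu]} .$$
Since $\sum_{\mathcal U}|c_{\mathcal U}|=3^\nu$, (10) gives $\|\Omega\|^2\le1+9^\nu\nu^2p\gamma$.

Choose $\gamma$, depending only on $\nu$ and $\beta$, so that $\beta\|\Omega\|<1/2$, and put $\Theta=I/2-\beta\Omega$. Then $0\prec\Theta\prec I$. On a hidden pair, $\Pi_{\mathcal U}$ vanishes for every $\mathcal U\ne\emptyset$, while $\Pi_\emptyset=J/L$. Hence $\theta_{i,j}=-\beta2^\nu/L$. ∎

## References

[1] L. Xie, X. Tu, S. Zhou, and J. Chen, "Generalized Gaussian multiterminal source coding in the high-resolution regime," *IEEE Trans. Commun.*, vol. 68, no. 6, 2020. arXiv:1908.05713.

[2] R. Zamir and T. Berger, "Multiterminal source coding with high resolution," *IEEE Trans. Inf. Theory*, vol. 45, no. 1, 1999.

[3] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

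[4] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[5] J. Wang and J. Chen, "Vector Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[6] J. Chen, F. Etezadi, and A. Khisti, "Generalized Gaussian multiterminal source coding and probabilistic graphical models," in *Proc. IEEE ISIT*, 2017, pp. 719–723.

[7] J. Chen, L. Xie, Y. Chang, J. Wang, and Y. Wang, "Generalized Gaussian multiterminal source coding: The symmetric case," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020. Numbering follows arXiv:1710.04750.

[8] T. Kaufman and I. Oppenheim, "Construction of new local spectral high dimensional expanders," in *Proc. ACM STOC*, 2018. Extended version: "Simplicial complexes arising from elementary matrix groups and high dimensional expanders," arXiv:1710.05304.

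[9] T. Gur, N. Lifshitz, and S. Liu, "Hypercontractivity on high dimensional expanders: Approximate Efron–Stein decompositions for ε-product spaces," arXiv:2111.09375.

[10] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978.

[11] S.-Y. Tung, "Multiterminal source coding," Ph.D. dissertation, Cornell University, 1978.
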